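# No Finite Algebraic Closure for Fully Asymmetric Spherical Sherrington–Kirkpatrick Dynamics with a Signal and Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field limit of the fully asymmetric spherical Sherrington–Kirkpatrick model with coupling strength $\beta>0$, a random signal of strength $q$, and constant noise $\sigma\ge0$. MacLaurin and Vilanova recently described this limit by an autonomous system with one covariance matrix for each point of the unit circle. We ask whether finitely many order parameters can describe it exactly.

For $q=0$ they can, and we give four explicit rational differential equations. Our main result is that for every $q>0$, and every initial overlap in $[0,1]$, neither the signal overlap nor the spin–field correlation satisfies an algebraic differential equation. Hence no rational system of any finite dimension reproduces either observable on any time interval. Smooth differential equations with a nonzero Taylor series at the equilibrium are also excluded. The obstruction is arithmetic: the relaxation exponents, defined as the singularities of the Laplace transform, lie in no finitely generated subgroup of $\mathbb R$.

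**Keywords:** spin glass; asymmetric couplings; dynamical mean-field theory; closure; differential transcendence.

## 1 Introduction

Dynamical mean-field theory replaces a large disordered system by a single degree of freedom with a self-consistent two-time covariance [6, 16]. It is natural to look for a simpler description, in which a few order parameters obey ordinary differential equations. Approximate closures of this kind have long been used for spin glasses [4]. Ruling out an exact closure is harder, because one must allow for hidden variables of any kind and number.

We study this question for the diffusion on $\{z\in\mathbb R^N:|z|^2=N\}$ given by

$$
dZ_t=P_{Z_t}(qX+\beta G_t)\,dt-\frac{N-1}{2N}\sigma^2Z_t\,dt+\sigma P_{Z_t}\,dW_t,\qquad G_t=N^{-1/2}JZ_t .
$$

Here $P_z=I-zz^T/N$, the entries of $J$ are independent standard Gaussians, and the signal $X$ is uniform on the sphere. The initial state is independent of $J$ and has limiting overlap $\tilde q$ with $X$. The observables of interest are

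$$
A_t=\lim_{N\to\infty}N^{-1}Z_t\cdot G_t,\qquad C_t=\lim_{N\to\infty}N^{-1}Z_t\cdot X .
$$

### Relation to previous work

MacLaurin and Vilanova [14] compute $A_t$ and $C_t$ from an autonomous family of equations indexed by the unit circle. They obtain it by Fourier analysis of an infinite chain of replicas. This removes the memory from the mean-field equations, but the state space remains infinite-dimensional. We use both their equations and their chain.

The model without a signal goes back to Crisanti and Sompolinsky [6]. When the noise also vanishes, its solution is given by Bessel functions: see Stariolo and Metz [17], and [2, 10] for the underlying linear system. For symmetric couplings, Cugliandolo and Dean [7] and Ben Arous, Dembo and Guionnet [1] reduce the dynamics to a scalar Volterra equation for the exponential of the integrated Lagrange multiplier. We borrow this reduction. With a signal, the resulting equation is nonlinear.

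Ostrowski [15] showed that the exponents of a differentially algebraic Dirichlet series lie in a finitely generated group, and Section 5.1 adapts his argument. Encoding the singularities of a transform by formal series is standard in resurgence theory [5, 9]. We also use the integration theorem of Cluckers and Miller [3] and the finiteness theorem for unit equations, in the form proved by Evertse, Schlickewei and Schmidt [11]. In equilibrium statistical mechanics, Luo and Tian [13] recently obtained differential transcendence results for the Ising model in a nonzero field, by Galois conjugation. We know of no earlier such result for the mean-field dynamics of a disordered system.

### Contribution of this paper

For $\beta>0$ and constant noise, we show that the equations of [14] can be replaced by a finite rational system if and only if $q=0$. The negative statement has no exceptional parameter values. It concerns a single trajectory, so it also excludes closures whose dimension and coefficients are tuned to one choice of parameters.

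The main new ingredient is a rule for the propagation of relaxation exponents. In finite dimensions, nonlinear terms create new exponents by adding old ones. In the replica chain, the signal also produces the operation $\mu\mapsto\mu+\beta^2/\mu$. We show that there are infinitely many exponents, and that this second operation prevents them from lying in a finitely generated group.

Section 2 states the results and Section 3 discusses them. Section 4 proves the theorem on exponents. Section 5 proves the results on closure.

*Notation:* $\mathbb H$ is the open upper half-plane, $\hat f(p)=\int_0^\infty e^{-pt}f(t)\,dt$, and $I_n$ is the modified Bessel function. A holomorphic function on $\mathbb H$ is *regular* at $\mu\in\mathbb R$ if it continues holomorphically to a disc around $\mu$, and is *singular* there otherwise. When $\hat f$ continues to $\mathbb H$, we write $\Sigma(f)$ for its set of singular points.

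## 2 Outline of Model and Main Results

Fix constants $\beta>0$, $q\ge0$, $\sigma\ge0$ and $\tilde q\in[0,1]$. In complex form, the spectral system of [14] is

$$
\begin{aligned}
\dot c_t(\theta)&=(\beta e^{i\theta}-\lambda_t)c_t(\theta)+q, & c_0&=\tilde q,\\
\dot S_t(\theta)&=2(\beta\cos\theta-\lambda_t)S_t(\theta)+2q\operatorname{Re}c_t(\theta)+\sigma^2, & S_0&=1,
\end{aligned}\tag{2.1}
$$

where

$$
A_t=\int_{-\pi}^{\pi}S_t\cos\theta\,\frac{d\theta}{2\pi},\qquad
C_t=\int_{-\pi}^{\pi}\operatorname{Re}c_t\,\frac{d\theta}{2\pi},\qquad
\lambda_t=\beta A_t+qC_t+\frac{\sigma^2}2 .
$$

It has a unique global solution, and $S_t$ has mean one over $\theta$ [14, Lemma 2.2 and its proof]. The solution is real analytic in $t$, since (2.1) is a polynomial equation in a Banach space.

The replica chain is the solution, stationary in $k\in\mathbb Z$, of

$$
dz^k_t=(qx^k+\beta z^{k-1}_t-\lambda_tz^k_t)\,dt+\sigma\,dW^k_t,\qquad z^k_0=\tilde qx^k+\sqrt{1-\tilde q^2}\,\eta^k. \tag{2.2}
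$$

The $x^k,\eta^k$ are standard Gaussians and the $W^k$ are Brownian motions, all independent. By [14, Section 5],

$$
\mathbb E[(z^0_t)^2]=1,\qquad A_t=\mathbb E[z^0_tz^{-1}_t],\qquad C_t=\mathbb E[z^0_tx^0].
$$

These facts are stated in [14] for $q>0$, and their proofs apply unchanged to $q=0$.

A term $t^\alpha e^{\mu t}$ in a function produces a singularity of its Laplace transform at $\mu$. We therefore call the points of $\Sigma(A)$ and $\Sigma(C)$ *relaxation exponents*.

**Theorem 2.1.** *Let $q>0$, and let $y$ be $A$ or $C$. Then $y_t$ converges exponentially fast to a limit $y_\infty$, and $\hat y$ continues holomorphically to $\mathbb C\setminus(-\infty,0]$. The set $\Sigma(y)$ has no finite accumulation point, and it is not contained in any finitely generated subgroup of $(\mathbb R,+)$.*

**Theorem 2.2.** *Let $q>0$, let $y$ be $A$ or $C$, and let $n\ge0$. Suppose that $F$ is $C^\infty$ near $(y_\infty,0,\dots,0)\in\mathbb R^{n+1}$ and that*

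$$
F\big(y_t,\dot y_t,\dots,y^{(n)}_t\big)=O(e^{-Mt})\quad\text{as }t\to\infty,\text{ for every }M .
$$

*Then the Taylor series of $F$ at that point is zero. In particular, $y$ satisfies no nontrivial algebraic differential equation.*

**Corollary 2.3.** *Let $q>0$, let $y$ be $A$ or $C$, and let $d\ge1$. Neither of the following representations exists with $v_t\in\mathbb R^d$.*

*(a) $\dot v_t=U(t,v_t)$ and $y_t=g(t,v_t)$ on a nonempty open interval, where $U$ and $g$ are rational functions whose denominators do not vanish along the orbit.*

*(b) $\dot v_t=U(v_t)$ and $y_t=g(v_t)$ for all large $t$, where $U$ and $g$ are $C^\infty$ on $\mathbb R^d$ and $v_t$ converges exponentially fast.*

The assumption $q>0$ cannot be removed from Theorem 2.2 or from Corollary 2.3(a).

**Proposition 2.4.** *Let $q=0$. There are analytic functions $B_t,V_t$, with $(A_0,B_0,V_0,C_0)=(0,1,0,\tilde q)$, such that for $t>0$*

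$$
\begin{aligned}
\dot A&=\beta(2-2A^2-B)-2\sigma^2A, & \dot B&=(2\beta V-2\beta A-\sigma^2)B,\\
\dot V&=2\beta(1-V^2)-3V/t, & \dot C&=-(\beta A+\sigma^2/2)\,C .
\end{aligned}
$$

## 3 Discussion

The following heuristic guides the proof. Multiply (2.2) by $R(t)=\exp\int_0^t\lambda_{t'}\,dt'$. The signal then enters the chain with amplitude $qR(t)$. A component $e^{\mu t}$ of $R$ creates the profile $e^{\mu t}(\beta/\mu)^k$ along the chain, while an initial disturbance spreads with profile $(\beta t)^k/k!$. The spherical constraint involves the inner product of the two profiles, which is $e^{(\mu+\beta^2/\mu)t}$. This mechanism is absent when $q=0$.

Corollary 2.3(a) also covers systems built from algebraic, exponential, logarithmic, trigonometric and Bessel functions. On a subinterval, such a system becomes rational after finitely many variables are adjoined. Some restriction on the system is necessary, since $\dot v=1$ with output $g(v)=y_v$ always reproduces $y$.

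Our assumptions include every parameter set simulated in [14]. We do not treat time-dependent noise, and the results do not limit the accuracy of approximate closures, such as a discretization of the circle.

## 4 Proof of Theorem 2.1

We first derive a scalar equation for $\hat R$ and use it to continue $\hat R$ to $\mathbb H$. We then describe how singularities propagate in this equation and show that there are infinitely many. An arithmetic argument completes the proof.

Rescaling time, we take $\beta=1$, and we write $s=\sigma^2$. Throughout this section $q>0$. For $p\notin[-2,2]$ put

$$
D(p)=\sqrt{p^2-4},\qquad w_\pm(p)=\tfrac12\big(p\pm D(p)\big),
$$

with $D(p)\sim p$ at infinity. Thus $w_\pm$ are the roots of $\mu(p-\mu)=1$, and $|w_-|<1$. For $p\in\mathbb H$ we have $\operatorname{Im}w_-<0$ and $\operatorname{Im}w_+>\operatorname{Im}p$. On $[-2,2]$ these functions are defined by their limits from $\mathbb H$, so $D$ is purely imaginary there. Set

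$$
\Delta(\mu,\mu')=1-\frac{s}{D(\mu+\mu')}-\frac{q^2}{\mu\mu'-1}.
$$

On $(1,\infty)$ the function $\Delta(\mu,\mu)$ increases from $-\infty$ to $1$. Let $\lambda>1$ be its zero. Finally, let $\mathcal C_L$ be the set of smooth $f:[0,\infty)\to\mathbb C$ with $f^{(n)}(t)=O(e^{Lt})$ for every $n\ge0$.

### 4.1 A scalar equation

Let $R(t)=\exp\int_0^t\lambda_{t'}\,dt'$ and

$$
u_k(t)=\tilde q\,\frac{t^k}{k!}+q\int_0^t\frac{(t-t')^k}{k!}R(t')\,dt' .
$$

Solving (2.2) gives

$$
R(t)z^0_t=\sum_{k\ge0}\Big(u_k(t)x^{-k}+\sqrt{1-\tilde q^2}\,\frac{t^k}{k!}\eta^{-k}+\sigma\int_0^t\frac{(t-t')^k}{k!}R(t')\,dW^{-k}_{t'}\Big).
$$

In particular $RC=u_0$. Taking variances, and using $\sum_k t^{2k}/k!^2=I_0(2t)$, we get

$$
R(t)^2=\sum_{k\ge0}u_k(t)^2+(1-\tilde q^2)I_0(2t)+s\int_0^tI_0\big(2(t-t')\big)R(t')^2\,dt'. \tag{4.1}
$$

**Lemma 4.1.** *There are $a>0$ and $\delta\in(0,\lambda-1)$ such that $A-A_\infty$ and $C-C_\infty$ lie in $\mathcal C_{-\delta}$, and $R-ae^{\lambda t}\in\mathcal C_{\lambda-\delta}$. Here $C_\infty=q/\lambda$ and $A_\infty+qC_\infty+s/2=\lambda$.*

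*Proof.* We use a synchronous coupling. Extend the Brownian motions to negative times and put

$$
\bar z^k_t=\sum_{j\ge0}\int_{-\infty}^te^{-\lambda(t-t')}\frac{(t-t')^j}{j!}\big(qx^{k-j}\,dt'+\sigma\,dW^{k-j}_{t'}\big).
$$

This process is stationary and solves the equation in (2.2) with $\lambda$ in place of $\lambda_t$. Its variance is $q^2/(\lambda^2-1)+s/D(2\lambda)=1$. Define $A_\infty=\mathbb E[\bar z^0\bar z^{-1}]$ and $C_\infty=\mathbb E[\bar z^0x^0]=q/\lambda$. Itô's formula for $(\bar z^0)^2$ gives $A_\infty+qC_\infty+s/2=\lambda$.

Let $d^k=z^k-\bar z^k$ and $\varepsilon(t)=\mathbb E[(d^0_t)^2]$. Both processes have unit variance, so $\mathbb E[d^0z^0]=\varepsilon/2=-\mathbb E[d^0\bar z^0]$. Hence

$$
\dot\varepsilon=2\,\mathbb E[d^0d^{-1}]-(\lambda_t+\lambda)\varepsilon\le(2-\lambda_t-\lambda)\varepsilon,
$$

and therefore

$$
R(t)\varepsilon(t)\le4e^{(2-\lambda)t}. \tag{4.2}
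$$

For $t\ge1$ we have $u_k(t)\ge c(t-1)^k/k!$ with $c>0$. Thus (4.1) gives $R(t)^2\ge c^2I_0(2t-2)$, and $\sqrt\varepsilon=O(e^{-\delta t})$ with $\delta=(\lambda-1)/3$.

The moments $\mathbb E[z^0z^k]$ and $\mathbb E[z^0x^k]$ differ from those of $\bar z$ by at most $2\sqrt\varepsilon$. By Itô's formula, each time derivative of such a moment is a polynomial in finitely many moments. This polynomial vanishes at the moments of $\bar z$. So $A-A_\infty$, $C-C_\infty$ and $\lambda_t-\lambda$ lie in $\mathcal C_{-\delta}$. The claim for $R$ follows with $a=\exp\int_0^\infty(\lambda_t-\lambda)\,dt$. ∎

Write $h_f=\tilde q+q\hat f$ and $h=h_R$. For large $\ell$ and $\operatorname{Re}p>2\ell$, define the symmetric bilinear form

$$
\mathcal B(\Phi,\Psi)(p)=\frac1{2\pi i}\int_{\ell-i\infty}^{\ell+i\infty}\frac{\Phi(\mu)\Psi(p-\mu)}{\mu(p-\mu)-1}\,d\mu .
$$

Recall that $\widehat{fg}(p)=\frac1{2\pi i}\int\hat f(\mu)\hat g(p-\mu)\,d\mu$ along the same line. Since $\hat u_k(\mu)=h(\mu)\mu^{-k-1}$, summing a geometric series turns (4.1) into

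$$
\Big(1-\frac sD\Big)\widehat{R^2}=\frac{1-\tilde q^2}{D}+\mathcal B(h,h). \tag{4.3}
$$

We also need this identity with one exponential removed. Let $\kappa$ be real with $|\kappa|>1$, let $b\in\mathbb C\setminus\{0\}$, and put

$$
r=R-be^{\kappa t},\qquad E(p)=\Delta(\kappa,p-\kappa).
$$

Closing the contour to the left, around the poles $\kappa$ and $w_-$, gives for large $\operatorname{Re}p$

$$
\mathcal B\Big(\frac1{\,\cdot-\kappa},\Psi\Big)(p)=\frac{\Psi(p-\kappa)}{\kappa(p-\kappa)-1}+\frac{\Psi(w_+)}{D\,(w_--\kappa)} .
$$

Apply this to $\mathcal B(h,h)-\mathcal B(h_r,h_r)=\mathcal B(h-h_r,h+h_r)$, and use $(w_+-\kappa)(w_--\kappa)=1-\kappa(p-\kappa)$. Then (4.3) becomes

$$
\begin{aligned}
2bE(p)\,\hat r(p-\kappa)={}&\mathcal B(h_r,h_r)-\Big(1-\frac sD\Big)\widehat{r^2}+\frac{2qb\,h_r(w_+)}{D\,(w_--\kappa)}\\
&+\frac{1-\tilde q^2}{D}-\frac{b^2E(p)}{p-2\kappa}+\frac{2q\tilde qb-q^2b^2/D}{\kappa(p-\kappa)-1}.
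\end{aligned}\tag{4.4}
$$

### 4.2 Analytic continuation

A real function is *constructible* if it is a polynomial in globally subanalytic functions and logarithms of positive such functions. A complex function is constructible if its real and imaginary parts are. The class contains semialgebraic functions and restrictions of analytic functions to compact boxes, and it is stable under semialgebraic changes of variable. We use the following theorem [3, Theorem 1.3]:

*If $\Phi(p,v)$ is constructible and is integrable in $v$ for every $p$, then $\int\Phi(p,v)\,dv$ is constructible.*

Call a holomorphic function on $\mathbb H\cap\{\operatorname{Re}p>\gamma\}$ *admissible above $\gamma$* if, for each compact interval $\mathcal I\subset(\gamma,\infty)$,

- it is constructible on $\mathcal I+i(0,Y]$ for every finite $Y$, and
- it is polynomially bounded on $\mathcal I+i[1,\infty)$.

Call $f\in\bigcup_L\mathcal C_L$ *tame above $\gamma$* if $\hat f$ has such a continuation. This is automatic when $f=O(e^{\gamma t})$. We omit "above $\gamma$" when the property holds for all $\gamma$.

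If $f$ is tame above $\gamma$, then in fact $\hat f(p)=O(1/|p|)$ on each half-strip $\mathcal I+i[1,\infty)$. For compactly supported $f$ this follows by integration by parts, so we may assume that $f$ vanishes near $0$. Then $\hat f$ decays faster than any power on a vertical line far to the right. The Phragmén–Lindelöf convexity theorem, applied on a wider half-strip, gives the same decay on $\mathcal I+i[1,\infty)$.

**Lemma 4.2.** *Let $f,g\in\mathcal C_L$ be tame above $\gamma$, and let $\ell>\max(L,\gamma,1)$. Then $\widehat{fg}$ and $\mathcal B(h_f,h_f)$ have continuations that are admissible above $\gamma+\ell$.*

*Proof.* Let $p\in\mathbb H$ with $\operatorname{Re}p>\gamma+\ell$. Replace the line of integration by the polygonal path

$$
\Lambda_p:\quad \ell-i\infty\ \to\ \ell+\tfrac i2\operatorname{Im}p\ \to\ p-\ell-\tfrac i2\operatorname{Im}p\ \to\ p-\ell+i\infty .
$$

This path is symmetric under $\mu\mapsto p-\mu$. Along it, $\mu$ and $p-\mu$ lie in the domains of $\hat f$ and $\hat g$. It avoids $w_\pm$, because $w_-$ lies in the lower half of the unit disc and $w_+=p-w_-$.

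By Cauchy's theorem the path may be kept fixed as $p$ varies locally, so both integrals are holomorphic. For $\operatorname{Re}p>2\ell$ they agree with the original ones. For $\operatorname{Im}p\ge4$ and $\operatorname{Re}p$ in a compact interval, both integrands are $O(|\mu|^{-1}|p-\mu|^{-1})$. The integrals are then bounded, by Cauchy–Schwarz.

Now let $p$ range over a rectangle $\mathcal I+i(0,Y]$. The ray $\ell-i[1,\infty)$ and its mirror image contribute functions holomorphic near the closed rectangle. What remains of $\Lambda_p$ consists of three bounded segments depending semialgebraically on $p$. On them the integrands are constructible, and they are continuous for each $p$. The integration theorem finishes the proof. ∎

Tame functions therefore form an algebra. It contains the exponentials $e^{\kappa t}$, $\kappa\in\mathbb R$, and is closed under differentiation and integration. Moreover, if $f_1,\dots,f_n\in\mathcal C_{-\delta}$ are real and tame and $F\in C^\infty(\mathbb R^n)$, then $F(f_1,\dots,f_n)$ is tame. Indeed, for every $M$ it differs from a Taylor polynomial in the $f_j$ by $O(e^{-Mt})$.

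**Lemma 4.3.** *The functions $R$, $A$ and $C$ are tame.*

*Proof.* Use (4.4) with $\kappa=\lambda$ and $b=a$, and take $\ell=\lambda-\delta/2$. By Lemma 4.1, $r$ is tame above $\lambda-\delta$.

Suppose that $r$ is tame above some $\gamma\le\lambda-\delta$. By Lemma 4.2 and the inequality $\operatorname{Re}w_+>\operatorname{Re}p-1$, the right side of (4.4) is admissible above $\gamma+\ell$. The function $E$ is semialgebraic and tends to $1$ at infinity. It has no zero in $\mathbb H$, because $1/D$ and $1/(\lambda(p-\lambda)-1)$ have negative imaginary part there. Dividing by $E$ shows that $r$ is tame above $\gamma+\ell-\lambda=\gamma-\delta/2$.

By induction $r$ is tame, and so is $R$. Hence $1/R=e^{-\lambda t}(a+e^{-\lambda t}r)^{-1}$ is tame. The same follows for $C=u_0/R$ and $A=\dot R/R-qC-s/2$. ∎

### 4.3 Propagation of singularities

Let $\Phi$ be admissible and $\mu\in\mathbb R$. Globally subanalytic functions of one variable have convergent Puiseux expansions [8]. Apply this on the vertical ray above $\mu$, and then use the identity theorem. For small $\zeta\in\mathbb H$ we obtain a convergent expansion

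$$
\Phi(\mu+\zeta)=\sum_{j=0}^{j_0}\sum_{n\ge n_0}c_{nj}\,\zeta^{n/d}\log^j\zeta . \tag{4.5}
$$

Thus singular points have no finite accumulation point. If $\Phi\not\equiv0$, its boundary values are also nonzero in a punctured neighbourhood of $\mu$.

Let $\mathcal P$ be the ring of formal series $\sum_{j=0}^{j_0}\sum_{n\le n_0}c_{nj}t^{n/d}\log^jt$, with $d,j_0,n_0$ arbitrary. Order the monomials by their growth at infinity. The *degree* of a series is the largest power of $t$ in it. The ring $\mathcal P$ is an integral domain, and differentiation lowers the degree by at least one.

Define $[\Phi]_\mu\in\mathcal P$ by termwise Laplace inversion of (4.5):

$$
\zeta^{-\alpha-1}\log^j\zeta\ \longmapsto\ (-\partial_\alpha)^j\frac{t^\alpha}{\Gamma(\alpha+1)} .
$$

This operation has the following properties.

- **(P1)** $[\Phi]_\mu=0$ exactly when $\Phi$ is regular at $\mu$. This holds because the zeros of $1/\Gamma$ are simple and lie at $0,-1,-2,\dots$
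- **(P2)** If $g$ is holomorphic at $\mu$, then $[g\Phi]_\mu=g(\mu+\partial_t)[\Phi]_\mu$.
- **(P3)** If $[\Phi]_\mu$ has leading term $c\,t^\alpha\log^jt$ with $\alpha\ge0$, then $\Phi(\mu+\zeta)\sim c\,\Gamma(\alpha+1)\zeta^{-\alpha-1}(-\log\zeta)^j$.
- **(P4)** Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$. Then
$$
\mathcal L_\mu\Phi(\tau)=\frac i{2\pi}\int\chi(\zeta)\Phi(\mu+\zeta+i0)e^{-i\zeta\tau}\,d\zeta
$$
has the asymptotic expansion $[\Phi]_\mu(-i\tau)$ as $\tau\to+\infty$, and the expansion can be differentiated termwise.

For (P4), truncate (4.5) so that the remainder has as many derivatives as desired. Then use the distributional identity

$$
\frac i{2\pi}\int(\zeta+i0)^{-\alpha-1}e^{-i\zeta\tau}\,d\zeta=\frac{e^{-i\pi\alpha/2}\,\tau^\alpha}{\Gamma(\alpha+1)},\qquad\tau>0,
$$

and its derivatives in $\alpha$.

For $K$ holomorphic near $(\mu,\mu')$ and $\phi,\psi\in\mathcal P$, put

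$$
K_{\mu,\mu'}(\phi,\psi)=\sum_{j,l\ge0}\frac{\partial_1^j\partial_2^lK(\mu,\mu')}{j!\,l!}\,\phi^{(j)}\psi^{(l)} .
$$

This equals $K(\mu,\mu')\phi\psi$ plus terms of lower degree than $\phi\psi$.

**Lemma 4.4.** *Let $f,g$ be tame and $p_0\in\mathbb R$. Then*

$$
[\widehat{fg}]_{p_0}=\sum_{\mu+\mu'=p_0}[\hat f]_\mu[\hat g]_{\mu'} . \tag{4.6}
$$

*Suppose that $w_+(p_0)$ and $w_-(p_0)$ are not both in $\Sigma(f)$, and let $K(\mu,\mu')=q^2/(\mu\mu'-1)$. Then*

$$
[\mathcal B(h_f,h_f)]_{p_0}=\sum_{\substack{\mu,\mu'\in\Sigma(f)\\ \mu+\mu'=p_0}}K_{\mu,\mu'}\big([\hat f]_\mu,[\hat f]_{\mu'}\big)+m\Big[\frac{h_f(w_+)h_f(w_-)}{D}\Big]_{p_0}. \tag{4.7}
$$

*Here $m=1$ if $|p_0|=2$, and $m=2$ if $|p_0|>2$ and $w_+(p_0)\in\Sigma(f)$. In these two cases $h_f$ is continued from $\mathbb H$ to a disc around $w_-(p_0)$. In all other cases the last term is absent.*

*Proof.* Use the path $\Lambda_p$ with $\ell$ large, so that its horizontal part runs from right to left. Call a real point $\mu$ *exceptional* if the first factor of the integrand is singular at $\mu$, the second is singular at $p_0-\mu$, or the denominator vanishes there when $p=p_0$. Choose $\ell$ so that $\ell$ and $p_0-\ell$ are not exceptional.

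There are finitely many exceptional points in $[p_0-\ell,\ell]$. The part of the path away from them contributes a function that is smooth up to the real axis near $p_0$. By (P4), this function does not affect the series.

First consider an exceptional point $\mu$ at which the denominator is nonzero. Put $\mu'=p_0-\mu$. Call the two factors $\Phi,\Psi$, and let $H$ be the kernel, which is $1$ or $1/(\mu\mu'-1)$. Up to a smooth function, the boundary value at $p_0+\epsilon$ of the contribution from $\mu$ is the distribution

$$
\frac i{2\pi}\int H(\mu+\zeta,\mu'+\epsilon-\zeta)\,\chi(\zeta)\Phi(\mu+\zeta+i0)\,\chi(\epsilon-\zeta)\Psi(\mu'+\epsilon-\zeta+i0)\,d\zeta .
$$

Near the supports of the cutoffs, write $H(\mu+\zeta,\mu'+\zeta')=\iint\varrho(v,v')e^{-i(\zeta v+\zeta'v')}\,dv\,dv'$ with $\varrho$ a Schwartz function. The Fourier transform of the contribution, normalized as in (P4), is then

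$$
\iint\varrho(v,v')\,\mathcal L_\mu\Phi(\tau+v)\,\mathcal L_{\mu'}\Psi(\tau+v')\,dv\,dv' .
$$

Taylor expansion in $v,v'$ shows that its asymptotic series is $H_{\mu,\mu'}([\Phi]_\mu,[\Psi]_{\mu'})$. This proves (4.6) and gives the sum in (4.7).

Real zeros of the denominator occur only when $|p_0|\ge2$. Let $|p_0|>2$. By symmetry the two zeros contribute equally, so consider $\mu$ near $w_-(p_0)$. The pole $w_-(p)$ lies below the path.

If $w_+(p_0)\notin\Sigma(f)$, the factor $h_f(p-\mu)$ is regular. We push the path locally upwards and obtain a regular contribution.

If $w_+(p_0)\in\Sigma(f)$, the factor $h_f(\mu)$ is regular by hypothesis. We push the path locally downwards, which keeps $p-\mu$ in $\mathbb H$. We obtain a regular contribution plus the residue $h_f(w_-)h_f(w_+)/D$.

If $|p_0|=2$, there is one double zero, and both factors are regular there. Pushing the path downwards gives the same residue once. ∎

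From now on write $\Sigma=\Sigma(R)$ and $\phi_\mu=[\hat R]_\mu$. By Lemma 4.1, $\max\Sigma=\lambda$ and $\phi_\lambda=a$. Combining (4.3), Lemma 4.4 and (P2) gives

$$
\sum_{\substack{\mu,\mu'\in\Sigma\\ \mu+\mu'=p_0}}\Delta_{\mu,\mu'}(\phi_\mu,\phi_{\mu'})=0\qquad\text{if }p_0\ne\pm2\text{ and }w_+(p_0)\notin\Sigma. \tag{4.8}
$$

Equation (4.4) gives a second constraint. In its notation, put

$$
P_\kappa(p)=\big(\kappa(p-\kappa)-1\big)E(p)=\big(\kappa(p-\kappa)-1\big)\Big(1-\frac s{D(p)}\Big)-q^2 .
$$

**Lemma 4.5.** *Let $\mu\in\Sigma(r)\setminus\{\kappa\}$ and $p_0=\kappa+\mu$. If $|p_0|>2$, $p_0\notin\Sigma(r)+\Sigma(r)$ and $w_+(p_0)\notin\Sigma(r)$, then $P_\kappa(p_0)=0$. Consequently $\Sigma\setminus\{\lambda\}\subset(-\infty,1)$.*

*Proof.* Multiply (4.4) by $\kappa(p-\kappa)-1$. By Lemma 4.4 the right side is regular at $p_0$. Since $\hat r$ is singular at $\mu$, we must have $P_\kappa(p_0)=0$.

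Now take $\kappa=\lambda$ and $b=a$, so that $\Sigma(r)=\Sigma\setminus\{\lambda\}$. Suppose that $\mu=\max\Sigma(r)\ge1$. Then $p_0>2\mu$ and $w_+(p_0)>p_0-1>\mu$. Hence $P_\lambda$ vanishes at $p_0\in[\lambda+1,2\lambda)$. Both factors in its definition are then positive at $p_0$. To the right of $p_0$ the first is strictly increasing and the second is nondecreasing. This contradicts $P_\lambda(2\lambda)=0$. ∎

### 4.4 There are infinitely many singularities

**Lemma 4.6.** *The set $\Sigma$ is infinite.*

*Proof.* Suppose that it is finite, and let $\kappa=\min\Sigma$. By Lemma 4.5, the following four cases are exhaustive.

**Case 1: $\kappa<-1$.** On $[\kappa+1/\kappa,-2)$ we have $P_\kappa\le-q^2$. On $(-\infty,\kappa+1/\kappa)$ we have $P_\kappa'<0$, because $(X-c)/\sqrt{X^2-4}$ is increasing in $X>2$ when $c>2$. So $P_\kappa$ has at most one zero in $(-\infty,-2)$, and such a zero is simple.

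Since $w_+(2\kappa)<\kappa$, equation (4.8) at $2\kappa$ reads $\Delta_{\kappa,\kappa}(\phi_\kappa,\phi_\kappa)=0$. Its leading term gives $\Delta(\kappa,\kappa)=0$. Thus $2\kappa$ is the simple zero of $P_\kappa$, and $\partial_2\Delta(\kappa,\kappa)\ne0$. If $\phi_\kappa'\neq0$, the term $2\partial_2\Delta(\kappa,\kappa)\phi_\kappa\phi_\kappa'$ would have higher degree than all the others. Hence $\phi_\kappa$ is a nonzero constant $b$.

Put $r=R-be^{\kappa t}$, so that $\Sigma(r)=\Sigma\setminus\{\kappa\}$, and let $\mu_1=\min\Sigma(r)$. Suppose that $\kappa+\mu_1<-2$. We have $\kappa+\mu_1<2\mu_1$ and $w_+(\kappa+\mu_1)<\kappa+\mu_1+1<\mu_1$. Lemma 4.5 then gives a second zero of $P_\kappa$, which is impossible. Therefore

$$
\Sigma\setminus\{\kappa\}\subset[-2-\kappa,\lambda],\qquad \Sigma\setminus\{\kappa,\lambda\}\subset(-1,1). \tag{4.9}
$$

Let $\mu$ be the least element of $\Sigma\setminus\{\kappa\}$ with $\deg\phi_\mu\ge0$. It exists because $\phi_\lambda=a$. Put $p_0=\kappa+\mu\in[-2,\lambda-1)$. If $w_+(p_0)$ is real, it lies in $\{-1\}\cup[1,\lambda)$, so it is not in $\Sigma$. Thus Lemma 4.4 applies at $p_0$.

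In every other representation of $p_0$ as a sum of two points of $\Sigma$, both points lie in $(\kappa,\mu)$. Such pairs contribute terms of negative degree. The last term of (4.7), if present, has degree at most $-1/2$. By (P3), as $p\to p_0$ the function $\widehat{R^2}$ grows at least like $|p-p_0|^{-1}$, and

$$
\mathcal B(h,h)\big/\widehat{R^2}\ \longrightarrow\ q^2/(\kappa\mu-1).
$$

Dividing (4.3) by $\widehat{R^2}$ yields

$$
\lim_{p\to p_0}\frac s{D(p)}=1+\frac{q^2}{1-\kappa\mu}. \tag{4.10}
$$

By (4.9), $1-\kappa\mu\ge(1+\kappa)^2>0$. The right side of (4.10) is therefore a finite real number greater than one. This forces $p_0>2$, and hence $\mu=\lambda$.

Let $X_+=\sqrt{\lambda^2-1}$ and $X_-=\sqrt{\kappa^2-1}$. The equations $\Delta(\lambda,\lambda)=\Delta(\kappa,\kappa)=0$ say that $X_+$ and $-X_-$ are the roots of $X^2-sX/2-q^2$. So

$$
s/2=X_+-X_->\lambda-|\kappa|=p_0>D(p_0),\qquad q^2=X_+X_-<1-\kappa\lambda .
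$$

The left side of (4.10) exceeds $2$ and the right side is less than $2$, a contradiction.

**Case 2: $\kappa\ge-1$ and $\Sigma$ meets $(-1,1)$.** Let $\mu$ be the least point of $\Sigma\cap(-1,1)$. Up to order, $\kappa+\mu\in(-2,2)$ has only one representation as a sum of two points of $\Sigma$. So (4.8) gives $\Delta(\kappa,\mu)=0$. But $\operatorname{Re}\Delta(\kappa,\mu)=1+q^2/(1-\kappa\mu)>0$.

In the two remaining cases $\Sigma\subset\{-1,\lambda\}$. By reflection, $h$ is then holomorphic on $\mathbb C\setminus(-\infty,-1]$, apart from its pole at $\lambda$. Define

$$
H(p)=1-\tilde q^2+h(w_+)h(w_-).
$$

This function is holomorphic in $\mathbb H$ and near $2\lambda$. It is also holomorphic near $2$, because it is symmetric in $w_\pm$. On $(-2,2)$ it equals $1-\tilde q^2+|h(w_+)|^2$.

**Case 3: $\Sigma\subset\{-1,\lambda\}$ and $2\notin\Sigma+\Sigma$.** By Lemma 4.4, both $\widehat{R^2}$ and $\mathcal B(h,h)-h(w_+)h(w_-)/D$ are regular at $2$. By (4.3), so is $(s\widehat{R^2}+H)/D$. The numerator is holomorphic at $2$ while $D$ has a branch point, so $s\widehat{R^2}+H\equiv0$.

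If $s>0$, this contradicts the pole of $\widehat{R^2}$ at $2\lambda$. If $s=0$, it makes $h$ vanish on the upper unit semicircle. Then $h\equiv0$, which contradicts its pole at $\lambda$.

**Case 4: $\lambda=3$ and $\Sigma=\{-1,3\}$.** Use (4.4) with the exponent $3$ and $b=a$, so that $\Sigma(r)=\{-1\}$. After multiplication by $D$ it can be rearranged as

$$
2a\,D\,E(p)\,\hat r(p-3)=H+s\,\widehat{r^2}+\frac{sa^2}{p-6}+D\,\Omega, \tag{4.11}
$$

where

$$
\begin{aligned}
\Omega={}&\Big(\mathcal B(h_r,h_r)-\frac{h_r(w_+)h_r(w_-)}D-\widehat{r^2}\Big)+\frac{qa}D\Big(\frac{h_r(w_+)}{w_--3}-\frac{h_r(w_-)}{w_+-3}\Big)\\
&-\frac{a^2}{p-6}\Big(1-\frac{q^2}{3p-10}\Big)+\frac{2q\tilde qa}{3p-10}.
\end{aligned}
$$

By Lemma 4.4, the first bracket is regular at every $p>-2$. It is real for large $p$, and hence on all of $(-2,\infty)$. The second term is symmetric in $w_\pm$, since $D=w_+-w_-$. It follows that $\Omega$ is real and regular on $(-2,2]$.

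Near $p=2$, equation (4.11) shows that $\hat r(\mu)$ is a Laurent series in $\sqrt{\mu+1}$, with finitely many negative powers. If $s>0$ there are none, because $DE\to-s$. Next, take real parts on $(-2,2)$:

$$
H+s\,\widehat{r^2}+\frac{sa^2}{p-6}=\operatorname{Re}\big(2a\,D\,E(p)\,\hat r(p-3)\big). \tag{4.12}
$$

Since $\hat r$ is regular at $-5$, the right side is a power series in $\sqrt{p+2}$ as $p\downarrow-2$.

Suppose that $s>0$. The expansion of $H$ at $-2$ has no logarithms, so by (4.12) neither does that of $\widehat{r^2}$. Hence $[\widehat{r^2}]_{-2}$ contains no negative integer power of $t$. But it equals $\phi_{-1}^2$, and $\phi_{-1}$ is a nonzero element of $t^{-3/2}\mathbb C[[1/t]]$. This is a contradiction.

Suppose that $s=0$. Then the right side of (4.12) tends to $0$, so $h(e^{i\theta})\to0$ as $\theta\uparrow\pi$. By the Laurent expansion, $h(\mu)\to0$ as $\mu\downarrow-1$. On the other hand, the coupling of Lemma 4.1 gives

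$$
\rho:=\tfrac12R\,\varepsilon=R-q\sum_{k\ge0}3^{-k-1}u_k .
$$

We have $0\le\rho\le2e^{-t}$ by (4.2), and $\rho(0)=1-q\tilde q/3>0$ because $q^2=8$. Taking transforms gives, for $\mu>-1$,

$$
\tilde q+q\hat\rho(\mu)=h(\mu)\Big(1-\frac{q^2}{3\mu-1}\Big).
$$

As $\mu\downarrow-1$ the left side is positive and increasing, while the right side tends to $0$. This is again a contradiction. ∎

### 4.5 Completion of the proof

We use two results from number theory.

- The unit group of a finitely generated subring of $\mathbb C$ is finitely generated (Roquette's theorem; see [12, Chapter 2]).
- Let $\mathcal U\subset\mathbb C^\times$ be a finitely generated group. For each $n$, the equation $\xi_1+\dots+\xi_n=1$ has only finitely many solutions in $\mathcal U^n$ for which no nonempty subsum vanishes [11, Theorem 1.1].

**Lemma 4.7.** *The set $\Sigma$ lies in no finitely generated subgroup of $\mathbb R$.*

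*Proof.* The set $\Sigma$ is infinite, bounded above, and without finite accumulation points. So it is unbounded below. Let $\mu\in\Sigma$ be sufficiently negative. By (4.5) at the origin, $1/\mu\notin\Sigma$ and $h(1/\mu+i0)\ne0$.

Put $p_0=\mu+1/\mu$, so that $w_+(p_0)=\mu$ and $w_-(p_0)=1/\mu$. Suppose that $p_0\notin\Sigma+\Sigma$. Then $\widehat{R^2}$ is regular at $p_0$, and by (4.3) so is $\mathcal B(h,h)$. By (4.7), $h(w_+)h(w_-)$ is regular at $p_0$. The factor $h(w_-)$ is regular and nonzero there, and $w_+$ is locally conformal. Hence $h$ is regular at $\mu$, which is false. We conclude that

$$
\mu+\frac1\mu=\mu'+\mu''\qquad\text{for some }\mu',\mu''\in\Sigma. \tag{4.13}
$$

Now suppose that $\Sigma$ lies in a finitely generated additive group $\mathcal G$. By (4.13), $1/\mu\in\mathcal G$. Thus all but finitely many points of $\Sigma$ are units of the finitely generated subring of $\mathbb R$ generated by $1$ and $\mathcal G$. So $-1$ and all nonzero points of $\Sigma$ lie in one finitely generated multiplicative group.

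Rewrite (4.13) as

$$
\mu\mu'+\mu\mu''-\mu^2=1,
$$

omitting any zero term. No subsum vanishes. Indeed, $\mu'+\mu''=p_0\ne0$, and if one of $\mu',\mu''$ equalled $\mu$, the other would be $1/\mu\notin\Sigma$. The theorem on unit equations leaves only finitely many values of $\mu^2$. This is a contradiction. ∎

For tame $f$, define the formal sum

$$
\mathcal Tf=\sum_{\mu\in\Sigma(f)}e^{\mu t}[\hat f]_\mu .
$$

It has finitely many exponents above any given level. By (4.6) and (P2), $\mathcal T$ preserves products and commutes with $d/dt$.

*Proof of Theorem 2.1.* Convergence, continuation and discreteness follow from Lemmas 4.1 and 4.3, reflection, and (4.5). Suppose that $\Sigma(A)$ or $\Sigma(C)$ lies in a finitely generated group $\mathcal G$. Enlarge $\mathcal G$ so that it contains $\lambda$ and $qC_\infty$.

If $\Sigma(A)\subset\mathcal G$, apply $\mathcal T$ to $\dot C=q-(A+qC+s/2)C$. Suppose that $C$ has an exponent outside $\mathcal G$, and let $\mu$ be the largest one. The coefficient of $e^{\mu t}$ gives

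$$
(\mu+\lambda+qC_\infty+\partial_t)[\hat C]_\mu=0 .
$$

Its leading term forces $\mu=-\lambda-qC_\infty\in\mathcal G$, which is impossible. So in either case $\Sigma(C)\subset\mathcal G$.

By Lemma 4.7, there is a largest $\mu\in\Sigma\setminus\mathcal G$. Apply $\mathcal T$ to $(RC)'=qR$. The coefficient of $e^{\mu t}$ gives $C_\infty(\mu+\partial_t)\phi_\mu=q\phi_\mu$. Hence $\mu=q/C_\infty=\lambda\in\mathcal G$, a contradiction. ∎

## 5 Proof of the Closure Results

We keep the normalization $\beta=1$, $s=\sigma^2$.

### 5.1 No closure in the presence of a signal

*Proof of Theorem 2.2.* We follow Ostrowski's argument [15]. Let $Y=\mathcal T(y-y_\infty)$, whose exponents are at most $-\delta$, and write $\mathbf Y=(Y,Y',\dots,Y^{(n)})$. Let $\mathsf F$ be the Taylor series of $F$, centred at the equilibrium.

For any $M$, a Taylor polynomial of sufficiently high order is $O(e^{-Mt})$ along the trajectory. Its Laplace transform therefore has no singularity above $-M$. Since $M$ is arbitrary, $\mathsf F(\mathbf Y)=0$.

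Suppose that $\mathsf F\ne0$. Some partial derivative of $\mathsf F$ has a nonzero constant term, and so does not vanish at $\mathbf Y$. After replacing $\mathsf F$ by a suitable derivative, we may assume that $\mathsf F(\mathbf Y)=0$ while the series $\partial_j\mathsf F(\mathbf Y)$, $0\le j\le n$, are not all zero.

Let $\omega$ be the largest exponent occurring in these series, and let $a_j\in\mathcal P$ be the coefficient of $e^{\omega t}$ in $\partial_j\mathsf F(\mathbf Y)$. Take the largest monomial occurring in any $a_j$, and let $c_j$ be its coefficient in $a_j$. Then $Q(X)=\sum_jc_jX^j$ is a nonzero polynomial. Let $\mathcal G$ be the group generated by $\omega$, the real roots of $Q$, and the finitely many exponents of $Y$ that are at least $\omega$.

By Theorem 2.1, $Y$ has a largest exponent $\mu$ outside $\mathcal G$, and necessarily $\mu<\omega$. Let $\psi\neq0$ be its coefficient. Write $Y=Y_0+Y_1$, where $Y_0$ contains the terms with exponents greater than $\mu$. Taylor's formula gives

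$$
\mathsf F(\mathbf Y_0)=-\sum_{j=0}^n\partial_j\mathsf F(\mathbf Y)\,Y_1^{(j)}+\big(\text{terms with exponents at most }2\mu\big).
$$

All exponents on the left lie in $\mathcal G$, whereas $\omega+\mu\notin\mathcal G$ and $\omega+\mu>2\mu$. Comparing coefficients of $e^{(\omega+\mu)t}$, we get

$$
\sum_{j=0}^na_j(\mu+\partial_t)^j\psi=0 .
$$

The leading monomial gives $Q(\mu)=0$. Hence $\mu\in\mathcal G$, a contradiction.

Finally, suppose that $y$ satisfies an algebraic differential equation, possibly involving $t$. Then the derivatives of $y$ generate a field of finite transcendence degree over $\mathbb R$. So they also satisfy a nonzero polynomial relation with constant coefficients. By analyticity it holds for all $t$, which we have just excluded. ∎

*Proof of Corollary 2.3.* (a) Every derivative of $y$ would be a rational function of $(t,v_t)$. Any $d+2$ rational functions of $d+1$ variables are algebraically dependent. So $y$ would satisfy an algebraic differential equation, contrary to Theorem 2.2.

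(b) Translate the limit to the origin, so that $v_t=O(e^{-\epsilon t})$ for some $\epsilon>0$ and $U(0)=0$. Let $L$ be the Jacobian of $U$ at $0$, and let $\mathcal G\subset\mathbb C$ be the group generated by its eigenvalues. Below, each $\pi_j$ is an exponential polynomial with exponents in $\mathcal G$.

Suppose that $v=\pi_0+O(e^{-Mt})$ with $M\ge\epsilon$. This holds for $M=\epsilon$ and $\pi_0=0$. Taylor's formula gives $\dot v-Lv=\pi_1+O(e^{-(M+\epsilon)t})$. Variation of constants then gives $v=\pi_2+O(e^{-(M+\epsilon/2)t})$.

By induction, $v$ has such approximations for every $M$, and so does $g(v)$. Thus $\Sigma(y)$ lies in the finitely generated group $\mathcal G\cap\mathbb R$, contrary to Theorem 2.1. ∎

### 5.2 The closure without a signal

*Proof of Proposition 2.4.* The derivation of (4.1) remains valid for $q=0$. Now $\sum_ku_k^2=\tilde q^2I_0(2t)$, so $\widehat{R^2}=1/(D-s)$. Hence

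$$
(p^2-4-s^2)\,\widehat{R^2}=D+s=p+s-2w_- .
$$

The function $w_-$ is the transform of $\psi(t)=I_1(2t)/t$. Also $R(0)^2=1$ and $(R^2)'(0)=s$. Therefore

$$
(R^2)''=(4+s^2)R^2-2\psi .
$$

Put $B=\psi/R^2$ and $V=\psi'/(2\psi)$. Since $(R^2)'/R^2=2A+s$, the last display is the stated equation for $A$. Logarithmic differentiation gives the equation for $B$. Bessel's equation $\psi''+3\psi'/t=4\psi$ gives the equation for $V$, and $RC=\tilde q$ gives the one for $C$. Undoing the change of time restores $\beta$. ∎
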